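\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\lo}{\lambda^{\circ}}

\begin{document}
\title{A Short Steady State Analysis of the Convex Combination of APA and
ZA-APA in the Gogineni--Chakraborty Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system of unknown sparsity can be identified by an adaptive convex
combination of the Affine Projection Algorithm (APA) and its zero-attracting
version (ZA-APA). Gogineni and Chakraborty showed that the combination selects
APA for non-sparse systems and improves on both filters for semi-sparse
systems. For sparse systems it either selects ZA-APA or improves on both,
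according to the attraction constant $\rho$. This paper gives a short proof in
their statistical model: Slock's white input, the independence assumption,
fixed signs on active taps, Gaussian errors on inactive taps, and averaged
dynamics of the mixing parameter. Two conditions implicit in their argument,
on the step size and on the range of the mixing parameter, are made explicit.
The proof follows the difference of the two filters, whose update has no noise
term. The three regimes come from the sign of one correlation, which is found
without evaluating the excess mean square error (EMSE) of ZA-APA or the cross
EMSE. One more scalar identity gives the threshold on $\rho$, with the active
taps taken into account. Under a stronger Gaussian assumption, the sign
argument also covers correlated input.
\end{abstract}

\section{Introduction}
Echo paths and multipath channels often have long impulse responses in which
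only a few taps are active. Adaptive filters can profit from this structure.
Proportionate algorithms \cite{Dutt} do so by giving larger steps to larger
taps. Zero-attracting algorithms, such as ZA-LMS \cite{CGH} and ZA-APA
\cite{Meng}, instead pull every tap towards zero. The pull can reduce the
fluctuation of the inactive taps, but it biases the active ones, so its value
depends on the sparsity level. Mean square analyses of ZA-LMS under Gaussian
assumptions on the weights are given in \cite{Shi}, \cite{Chen}.

When the sparsity level is unknown, the choice of filter can be left to a
convex combination \cite{AFS}, \cite{Survey}. In \cite{DC}, Das and
Chakraborty combined LMS with ZA-LMS and distinguished a non-sparse, a
semi-sparse and a sparse regime. In \cite{GC}, Gogineni and Chakraborty
obtained the corresponding result for APA and ZA-APA. Their proof develops a
mean recursion and two covariance matrix recursions. It solves for the EMSE of
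ZA-APA with the help of Price's theorem, substitutes the solution into the
cross EMSE, and compares the resulting expressions for small $\rho$.

In this paper, we prove the result of \cite{GC} by a sign argument that
replaces the evaluation and comparison of these expressions. On an inactive
tap, the variance of the APA error is the sum of two correlations: that of the
APA error with the ZA-APA error, and that of the APA error with the difference
of the filters. A single steady state identity shows that the two have the
same sign. Their sum is positive, so both are positive, and this separates the
three regimes. The error of ZA-APA is needed only to locate the thresholds on
$\rho$.

The result is Theorem~\ref{thm}. Like the analysis in \cite{GC}, it concerns
white input and the idealized model A1--A6 of Section~II. It needs the step
size condition $\mu\beta<1$, where $\beta$ is the probability that a tap is
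corrected in one update. The improvement on both filters also needs a wide
enough range for the mixing parameter. No approximation is made within the
model. Section~V extends the regimes, but not the thresholds, to correlated
input under a stronger Gaussian assumption. Our treatment of the mixing
parameter follows \cite{AFS}, and the Gaussian fact that we use is a case of
Bussgang's theorem \cite{Buss}. Both are derived below.

\section{Problem Formulation and the Combined Algorithm}
The unknown system $\bb w_{opt}$ has $L$ taps, of which $K$ are nonzero
(active). We observe $d(n)=\bb u^T(n)\bb w_{opt}+\epsilon(n)$. Let $\bb U(n)$
have the last $M$ regressors as its columns, and let $\bb d(n)$ hold the
corresponding observations. For $l=1,2$, the filters are updated by
\begin{equation}\label{alg}
\bb w_l(n+1)=\bb w_l(n)+\mu\,\bb U(n)\big(\varepsilon\bb I+\bb U^T(n)\bb U(n)\big)^{-1}
\big(\bb d(n)-\bb U^T(n)\bb w_l(n)\big)-\rho_l\sgn(\bb w_l(n)),
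\end{equation}
with $0<\mu<2$, $\rho_1=0$ (APA) and $\rho_2=\rho>0$ (ZA-APA). The outputs
$y_l(n)=\bb u^T(n)\bb w_l(n)$ are mixed into
$y(n)=\lambda(n)y_1(n)+[1-\lambda(n)]y_2(n)$, where
$\lambda(n)=1/(1+\exp(-a(n)))$ and
\begin{equation}\label{mix}
a(n+1)=\Big[a(n)+\mu_a\,[d(n)-y(n)]\,[y_1(n)-y_2(n)]\,\lambda(n)[1-\lambda(n)]\Big]_{-a^+}^{a^+}.
\end{equation}
Here $\mu_a,a^+>0$, and the outer brackets denote truncation to $[-a^+,a^+]$.
Thus $\lambda(n)$ lies in $I=[1-\lambda^+,\lambda^+]$, where
$\lambda^+=1/(1+\exp(-a^+))$. We say that the combination \emph{selects APA} if
$\lambda(n)=\lambda^+$ almost surely for all large $n$, and that it
\emph{selects ZA-APA} if the same holds with $1-\lambda^+$.

\subsection{Assumptions and Definitions}
Omitting the time index, we write
\[
\bb x_l=\bb w_l-\bb w_{opt},\qquad
\bb z=\bb w_1-\bb w_2=\bb x_1-\bb x_2,\qquad
\bb s=\sgn(\bb w_2).
\]
A prime denotes the value after one update. The model is that of
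\cite[Secs.~II--IV]{GC}, which builds on \cite{Slock}, \cite{SB}.
\begin{enumerate}
\item[A1)] The input covariance is $\bb R=\sum_i\eta_i\bb v_i\bb v_i^T$, with
$\eta_i>0$ and orthonormal $\bb v_i$. The regressors are i.i.d.\ of the form
$\pm r\bb v$, with independent sign, length and direction. The sign is
symmetric, $E[r^2]=\tr\bb R$, $E[r^{-2}]<\infty$ and
$P(\bb v=\bb v_i)=\eta_i/\tr\bb R$. In \eqref{alg}, $\varepsilon=0$ and only the
latest regressor of each direction is retained. For \emph{white input},
$\bb R=\sigma_u^2\bb I$ and the $\bb v_i$ are the coordinate vectors.
\item[A2)] The noise is i.i.d.\ with mean zero and variance $\xi^0>0$. It is
independent of the input and of the initial conditions.
\item[A3)] The pair $(\bb x_1,\bb x_2)$ is independent of the regressors and
noise samples used to update it.
\item[A4)] The filters are in steady state: the first and second moments of
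$(\bb x_1,\bb x_2)$ are finite and are unchanged by an update.
\item[A5)] On an active tap, $s_j=\sgn(w_{opt,j})$. On an inactive tap,
$x_{1,j}$ and $x_{2,j}$ are jointly Gaussian with mean zero, and
$E[x_{2,j}^2]>0$.
\end{enumerate}
By A3, the steady state EMSEs are $J_l=E[\bb x_l^T\bb R\bb x_l]$, and the cross
EMSE is $J_{12}=E[\bb x_1^T\bb R\bb x_2]$. Define
\[
\Delta=J_1-J_{12}=E[\bb x_1^T\bb R\bb z],\qquad
H=E[\bb z^T\bb R\bb z],\qquad
\lo=1-\Delta/H .
\]
We shall see in Section~III-A that $H>0$. None of these numbers depends on
$a^+$. For a fixed $\lambda$, the mixture has weight error
$\bb x_1-(1-\lambda)\bb z$, so its EMSE is
\begin{equation}\label{parab}
J(\lambda)=J_1-2(1-\lambda)\Delta+(1-\lambda)^2H=J(\lo)+H(\lambda-\lo)^2 .
\end{equation}
Since $J(0)=J_2$, we also have
\begin{equation}\label{dict}
J_1-J_{12}=H(1-\lo),\qquad J_2-J_1=H(2\lo-1),\qquad J_2-J_{12}=H\lo .
\end{equation}
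For a fixed $\lambda$, the product $(d-y)(y_1-y_2)$ in \eqref{mix} has mean
$-\Delta+(1-\lambda)H=H(\lo-\lambda)$. The last assumption is the averaged form
of \eqref{mix} used in \cite[eq.~(13) and Sec.~IV]{GC}.
\begin{enumerate}
\item[A6)] For large $n$, $\lambda(n)$ is independent of the a priori errors,
and the truncation is applied to the mean. Thus the EMSE of the combination is
$J_{ex}(n)=E[J(\lambda(n))]$, and
\begin{equation}\label{drift}
E[a(n+1)]=\Big[E[a(n)]+\mu_aH\,E\big[\lambda(n)(1-\lambda(n))(\lo-\lambda(n))\big]\Big]_{-a^+}^{a^+}.
\end{equation}
When $\lo\in I$, the residual fluctuation of $\lambda(n)$ is neglected: it tends
in probability to a constant, whose value is to be found.
\end{enumerate}

\section{Performance Analysis of the Two Filters}
\subsection{Recursion for the Difference of APA and ZA-APA}
By A1, the retained regressors $\bb u(n-j)$ are orthogonal. With sums taken over
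these regressors, put
\[
\bb A=\bb I-\mu\sum_j\frac{\bb u(n-j)\bb u^T(n-j)}{\|\bb u(n-j)\|^2},\qquad
\bnu=\mu\sum_j\frac{\epsilon(n-j)\,\bb u(n-j)}{\|\bb u(n-j)\|^2}.
\]
Then \eqref{alg} reads
\begin{equation}\label{rec}
\bb x_1'=\bb A\bb x_1+\bnu,\qquad
\bb x_2'=\bb A\bb x_2+\bnu-\rho\,\bb s,\qquad\text{so that}\qquad
\bb z'=\bb A\bb z+\rho\,\bb s .
\end{equation}
By A5, the entries of $\bb s$ are $\pm1$ almost surely. If $\bb z$ vanished
almost surely, we would get $E\|\bb z'\|^2=L\rho^2$, contrary to A4. Hence
$H>0$.

Until Section~V the input is white. Then $\bb A$ is diagonal, and \eqref{rec}
holds tap by tap. Fix a tap and denote its entries by $x_1,x_2,z,s,A,\nu$. The
factor $A$ equals $1-\mu$ with probability $\beta=1-(1-1/L)^M$, and equals $1$
otherwise. Put
\[
q=E[A]=1-\mu\beta,\qquad
\gamma=1-E[A^2]=\mu(2-\mu)\beta,\qquad
\sigma^2=\frac{\mu}{2-\mu}\,\xi^0E[r^{-2}].
\]
We assume $\mu\beta<1$, that is, $q>0$. This is automatic when $M\le L/2$,
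because $\beta\le M/L$. By A2, $E[\nu]=E[A\nu]=0$ and
$E[\nu^2]=\gamma\sigma^2$. By A3, $(A,\nu)$ is independent of $(x_1,x_2)$.
Applying A4 to $x_1'=Ax_1+\nu$ therefore gives $E[x_1]=0$ and
$E[x_1^2]=\sigma^2$.

\subsection{Sign of $\Delta$}
\begin{lemma}\label{sign}
For white input with $\mu\beta<1$, under A1--A5, $\Delta=0$ if $K=L$ and
$\Delta>0$ if $K<L$.
\end{lemma}
\begin{proof}
We have $x_1'z'=(Ax_1+\nu)(Az+\rho s)$. Taking expectations and using A4,
\begin{equation}\label{key}
\gamma\,E[x_1z]=\rho q\,E[x_1s].
\end{equation}
On an active tap, $s$ is constant and $E[x_1]=0$, so $E[x_1z]=0$.

On an inactive tap, $s=\sgn(x_2)$, and A5 gives $E[x_1\mid x_2]=kx_2$ for some
constant $k$. Therefore
\begin{equation}\label{split}
E[x_1x_2]=k\,E[x_2^2],\qquad E[x_1z]=k\,\frac{\rho q}{\gamma}\,E|x_2| .
\end{equation}
Both numbers have the sign of $k$, and their sum is $E[x_1^2]>0$. So both are
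positive. Finally, $\Delta$ is $\sigma_u^2$ times the sum of $E[x_1z]$ over the
taps.
\end{proof}

\subsection{Range of $\rho$}
Lemma~\ref{sign} suffices to separate the three regimes. To locate them in
terms of $\rho$, let $K<L$ and put
\[
\theta=\frac{\pi\gamma}{2q^2},\qquad
\kappa=\frac{K}{L-K}\cdot\frac{2-\mu\beta}{\mu\beta},\qquad
F(t)=\theta t^2+2t-1 .
\]
Let $t_K$ be the positive root of $\theta t^2-\theta(1+\kappa)t-\kappa$, and
define positive numbers $\rho_K,\bar\rho_K$ by
\begin{equation}\label{thr}
\rho_K^2=\frac{\gamma\sigma^2}{F(t_K)},\qquad
\bar\rho_K^{\,2}=\frac{\gamma\sigma^2}{F\big((1+\kappa)/2\big)} .
\end{equation}
The function $F$ increases for $t>0$ and is positive for $t\ge1/2$. Since
$t_K\ge1+\kappa$, we have $0<\rho_K<\bar\rho_K$.

\begin{lemma}\label{range}
Under the hypotheses of Lemma~\ref{sign}, let $K<L$. Then $J_2<J_1$ if and only
if $\rho<\bar\rho_K$, and $J_2\le J_{12}$ if and only if $\rho\le\rho_K$.
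\end{lemma}
\begin{proof}
Squaring $x_2'=Ax_2+\nu-\rho s$ and using A4,
\begin{equation}\label{energy}
\gamma\big(E[x_2^2]-\sigma^2\big)=\rho^2-2\rho q\,E[x_2s].
\end{equation}
On an active tap, taking means in the same recursion gives
$E[x_2]=-\rho s/(\mu\beta)$. The right side of \eqref{energy} is then
$\rho^2(2-\mu\beta)/(\mu\beta)$.

On an inactive tap, put $t=qE|x_2|/\rho>0$. The right side of \eqref{energy} is
$\rho^2(1-2t)$. A centered Gaussian variable satisfies
$E[x_2^2]=\frac\pi2(E|x_2|)^2$, so $\gamma E[x_2^2]=\rho^2\theta t^2$, and
\eqref{energy} becomes
\begin{equation}\label{param}
F(t)=\gamma\sigma^2/\rho^2 .
\end{equation}
Thus $t$ is the same on all inactive taps and is a strictly decreasing function
of $\rho$. The two numbers in \eqref{split} have ratio $\theta t:1$ and sum
$\sigma^2$, so $\gamma E[x_1z]=\rho^2F(t)/(1+\theta t)$.

Summing over the taps, with $C=\sigma_u^2\rho^2(L-K)/\gamma$, we get
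\[
J_2-J_1=C\,(1+\kappa-2t),\qquad
J_2-J_{12}=C\Big(1+\kappa-2t+\frac{F(t)}{1+\theta t}\Big)
=-C\,\frac{\theta t^2-\theta(1+\kappa)t-\kappa}{1+\theta t}.
\]
The two conditions are therefore $t>(1+\kappa)/2$ and $t\ge t_K$. By
\eqref{param}, these are the stated bounds on $\rho$.
\end{proof}

\section{Convergence Analysis of $a(n)$ for the Three Levels of Sparsity}
\begin{theorem}\label{thm}
Let the input be white, let $0<\mu<2$, $\mu\beta<1$ and $\rho>0$, and assume
A1--A6.
\begin{enumerate}
\item \emph{Non-sparse systems.} Suppose that $K=L$, or more generally that
\begin{equation}\label{dense}
q\mu\beta\sigma\,(L-K)<(1-\lambda^+)(2-\mu)\rho\,K .
\end{equation}
Then $J_1<J_2$ and the combination selects APA. If $K=L$, then also
$J_{12}=J_1$.
\item \emph{Semi-sparse systems.} If $K<L$ and $J_1\le J_2$, then $J_{12}<J_1$
and $\frac12\le\lo<1$.
\item \emph{Sparse systems.} We have $J_2<J_1$ if and only if $K<L$ and
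$\rho<\bar\rho_K$. This range has two nonempty parts.

Case I: if $\rho\le\rho_K$, then $J_2\le J_{12}<J_1$ and the combination
selects ZA-APA.

Case II: if $\rho_K<\rho<\bar\rho_K$, then $J_{12}<J_2<J_1$ and
$0<\lo<\frac12$.
\end{enumerate}
For semi-sparse systems and in Case II, let $a^+$ be large enough that
$\lo\in I$. Then $\lambda(n)\to\lo$ in probability, and
\begin{equation}\label{gain}
J_{ex}(\infty)=J_1-\Delta^2/H<\min(J_1,J_2).
\end{equation}
\end{theorem}

\emph{Proof.} We first show that $\lambda(n)$ tends to the point of $I$ nearest
to $\lo$.

If $\lo>\lambda^+$, the increment inside the brackets in \eqref{drift} is at
least $\mu_aH\lambda^+(1-\lambda^+)(\lo-\lambda^+)>0$. Hence $E[a(n)]=a^+$ for
all large $n$. As $a(n)\le a^+$, the combination selects APA. Symmetrically, it
selects ZA-APA if $\lo<1-\lambda^+$.

If $\lo\in I$, let $\lambda_\infty\in I$ be the constant in A6. By bounded
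convergence, $E[a(n)]$ converges and the increment tends to
$\mu_aH\lambda_\infty(1-\lambda_\infty)(\lo-\lambda_\infty)$. If
$\lambda_\infty<\lo$, this limit is positive, which forces
$\lambda_\infty=\lambda^+\ge\lo$, a contradiction. The case
$\lambda_\infty>\lo$ is excluded in the same way. So $\lambda_\infty=\lo$ and
$J_{ex}(n)\to J(\lo)$. Since $0<\lo<1$, \eqref{parab} gives \eqref{gain}.

It remains to locate $\lo$. The orderings of $J_1$, $J_2$ and $J_{12}$ then
follow from \eqref{dict}.

\subsubsection{Non-Sparse Systems}
If $K=L$, Lemma~\ref{sign} gives $\lo=1>\lambda^+$. In general, only inactive
taps contribute to $\Delta$, so \eqref{key} and $E[x_1s]\le\sigma$ give
$\Delta\le\sigma_u^2(L-K)\rho q\sigma/\gamma$. On an active tap,
$E[z]=\rho s/(\mu\beta)$ by \eqref{rec}, so
$H\ge\sigma_u^2K\rho^2/(\mu\beta)^2$. Thus \eqref{dense} implies
$\Delta/H<1-\lambda^+$, that is, $\lo>\lambda^+>\frac12$.

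\subsubsection{Semi-Sparse Systems}
Lemma~\ref{sign} gives $\lo<1$, and $J_1\le J_2$ means $\lo\ge\frac12$.

\subsubsection{Sparse Systems}
The inequality $J_2<J_1$ means $\lo<\frac12$, which excludes $K=L$. For $K<L$,
Lemma~\ref{range} says that $\lo<\frac12$ exactly when $\rho<\bar\rho_K$, and
that $\lo\le0$ exactly when $\rho\le\rho_K$. \qed

\section{An Extension to Correlated Input}
This section is not needed for Theorem~\ref{thm}. It treats correlated input,
for which \cite{GC} supports the three regimes by simulation. For a general
$\bb R$ we have $\bb A\bb v_i=A_i\bb v_i$. Here $A_i=1-\mu$ with probability
$\beta_i=1-(1-\eta_i/\tr\bb R)^M$, and $A_i=1$ otherwise. Define $q_i$ and
$\gamma_i$ from $\beta_i$ as before. By A1 and A2,
$E[\bnu\bnu^T]\bb v_i=\gamma_i\sigma^2\bb v_i$.

\begin{proposition}
Assume A1--A5 and $\mu\beta_i<1$ for all $i$. Assume also that, for each
inactive tap $j$, the vector $\bb x_1$ and the variable $x_{2,j}$ are jointly
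Gaussian. Then $\Delta=0$ if $K=L$ and $\Delta>0$ if $K<L$.
\end{proposition}
\begin{proof}
Fix $i$ and put $\zeta=\bb v_i^T\bb x_1$, so that
$\zeta'=A_i\zeta+\bb v_i^T\bnu$ and $E[\zeta]=0$. Let
\[
\bb b_i=E[\zeta\bb x_2],\qquad \bb c_i=E[\zeta\bb z],\qquad
\bGam=\bb I-E[A_i\bb A].
\]
The eigenvalue of $\bGam$ on $\bb v_j$ is
$1-E[A_iA_j]\ge(\gamma_i+\gamma_j)/2$. So $\bGam$ is positive definite, and
$\bGam\bb v_i=\gamma_i\bb v_i$. Let $\bb G$ be diagonal, with entries
$E|x_{2,j}|/E[x_{2,j}^2]$ on inactive taps and $0$ on active taps. Conditioning
on $x_{2,j}$ for each inactive tap, as in Lemma~\ref{sign}, gives
$E[\zeta\bb s]=\bb G\bb b_i$. Now A4, applied to $\zeta\bb x_1$ and to
$\zeta\bb z$, yields
\[
\bGam(\bb b_i+\bb c_i)=\gamma_i\sigma^2\bb v_i,\qquad
\bGam\bb c_i=\rho q_i\,\bb G\bb b_i .
\]
Hence $\bb b_i+\bb c_i=\sigma^2\bb v_i$, and
\[
\gamma_i\sigma^2\,\bb v_i^T\bb c_i=(\bb b_i+\bb c_i)^T\bGam\bb c_i
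=\rho q_i\,\bb b_i^T\bb G\bb b_i+\bb c_i^T\bGam\bb c_i\ \ge\ 0 .
\]
Equality forces $\bb c_i=\bb 0$, and then $\bb G\bb v_i=\bb 0$. If $K<L$, this
cannot hold for every $i$, so $\Delta=\sum_i\eta_i\bb v_i^T\bb c_i>0$. If $K=L$,
then $\bb G=\bb 0$ and every $\bb c_i$ vanishes.
\end{proof}

The argument for $\lambda(n)$ in Section~IV did not use whiteness. Under the
hypotheses of the proposition and A6, the combination therefore selects APA
when $K=L$. For large enough $a^+$, it satisfies \eqref{gain} when $K<L$ and
$J_1\le J_2$, and it either selects ZA-APA or satisfies \eqref{gain} when
$J_2<J_1$. We claim no threshold on $\rho$ for correlated input.

\section{Discussion}
\emph{Relation to the earlier formulas.} The identities \eqref{key} and
\eqref{energy} are equivalent to the white input forms of
\cite[eqs.~(47), (32)]{GC}. There, the second is solved in order to evaluate
the first. Here, the first is written in terms of $z$ and decides the sign of
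$\Delta$ without the second. For $K=0$ we have $t_K=1$, and \eqref{thr} gives
\[
\rho_K^2=\frac{\gamma\sigma^2}{1+\theta}
=\frac{\frac2\pi\,\mu^2(1-\mu\beta)^2\beta\,\xi^0E[r^{-2}]}
{\mu(2-\mu)\beta+\frac2\pi(1-\mu\beta)^2}.
\]
This is the threshold \cite[eq.~(58)]{GC}, in which the active taps are
neglected. Formula \eqref{thr} shows how much they lower it. Expanding
$\bar\rho_K^{\,2}$ gives \cite[eq.~(40)]{GC}, except that the last term of the
denominator printed there should have a plus sign.

\emph{The two side conditions.} Both are used tacitly in \cite{GC}, and neither
can simply be dropped. If $\mu\beta=1$, then \eqref{key} gives $\Delta=0$ for
every system. If $\mu\beta>1$, then on an inactive tap \eqref{split} and
\eqref{energy} give $\gamma\sigma^2=k(\gamma\sigma^2+\rho^2-\rho qE|x_2|)$, so
$k>0$ and $\Delta\le0$. In both cases APA is selected at every sparsity level.
As for $a^+$, if $\lo<1$ is closer to $1$ than to $\lambda^+$, then
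\eqref{parab} gives $J_{ex}(\infty)=J(\lambda^+)>J_1$.

\emph{The Gaussian assumption.} For white input and small $\rho$,
Lemma~\ref{sign} holds without the Gaussian part of A5. Indeed, \eqref{rec} and
A4 give $\sqrt{E[z^2]}\le\sqrt{(1-\gamma)E[z^2]}+\rho$, so
$\sqrt{E[z^2]}\le2\rho/\gamma$. On an inactive tap,
$x_1s=|x_2|+zs\ge|x_1|-2|z|$. Therefore
\[
E[x_1s]\ge E|x_1|-4\rho/\gamma .
\]
The APA error $x_1$ does not depend on $\rho$, so the right side is positive
for small $\rho$, and \eqref{key} applies.

\emph{Scope.} The assumptions are idealizations. In particular, A3 ignores the
reuse of data, A5 prescribes the behavior of the steady state weights, and A6
ignores the gradient noise of the mixing parameter. We have not bounded the
error of this model relative to the actual recursions \eqref{alg} and
\eqref{mix}. Simulations of those recursions are reported in \cite{GC}.

\section{Conclusions}
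In the white input model of \cite{GC}, with $\mu\beta<1$ and a wide enough
mixing range, the three regimes of the APA and ZA-APA combination follow from
the sign of one correlation. That sign is read off from the recursion for the
difference of the filters, and one further scalar identity gives the thresholds
on $\rho$. Under a stronger Gaussian assumption, the sign argument also applies
to correlated input.

\end{document}
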